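# Optimal Constants in a Ball Probability Assumption for the Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rizk bounded the expected nearest neighbor distance and the finite-sample risk for densities satisfying $-\log P(\|X-x\|>\varepsilon)\ge c\,\varepsilon^d f(x)$. We study the largest $c$ that any density on Euclidean $\mathbb R^d$ allows. It equals the volume $V_d$ of the unit ball if and only if $d\le2$, and it is $(1+o(1))V_d\,2^{-d}d\log d$ as $d\to\infty$. The leading term of the distance bound is therefore asymptotically exact for the standard normal distribution in the plane, and for no density with $d\ge3$. In high dimension it is always too large by a factor of at least $2-o(1)$. For $d\ge3$ we also find the sharp asymptotic loss when the assumption is imposed only on balls of small probability. It is given by the mass of a Lane–Emden function.

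**Keywords:** Expected nearest neighbor distance, Lane–Emden equation, minimal mass assumption, nearest neighbor rule, rearrangement.

## 1 Introduction

Let $(X,\theta),(X^{(1)},\theta^{(1)}),\dots,(X^{(m)},\theta^{(m)})$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, where $X$ has density $f$. The nearest neighbor rule predicts $\theta$ by the label of the training point $X'$ closest to $X$. Its probability of error is $R_m$, and $d_m=\|X-X'\|$ is the nearest neighbor distance. The norm is Euclidean throughout, and $V_d$ is the volume of its unit ball.

Cover and Hart [1] identified the limit $R_\infty$ of the risk, and Kulkarni and Posner [2] bounded $R_m-R_\infty$ by moments of $d_m$. For smooth problems there are expansions of the risk, e.g., Fukunaga and Hummels [3] and Psaltis et al. [4]. The asymptotic moments of $d_m$ were found by Evans et al. [5] and by Penrose and Yukich [6]. Finite-sample bounds commonly start from a lower bound on the probability of a ball, as in the minimal mass assumption of Gadat et al. [7] and in Singh and Póczos [8].

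Rizk [9, Assumption 2(b)] uses a condition of this kind that covers all radii:
$$H(x,\varepsilon):=-\log P(\|X-x\|>\varepsilon)\ge c\,\varepsilon^df(x).\tag{1}$$
For $d\ge2$, the leading term of the resulting bounds [9, Lemma 3.5 and Theorem 3.7] is $\Gamma(1+1/d)(cm)^{-1/d}\int f^{1-1/d}$. This is the true asymptotic value of $Ed_m$ precisely when $c=V_d$. How good these bounds can be therefore depends on how large $c$ can be. To our knowledge, the only general restriction available so far is $c\le V_d$, which follows from Lebesgue's differentiation theorem.

In this paper we study the supremum $\kappa_d(T)$ of $c/V_d$ over all densities, when the right side of (1) is truncated at a level $T\in(0,\infty]$. The case $T=\infty$ is (1) itself, and a finite $T$ gives a minimal mass condition. Without any regularity assumption on the density, we prove:

* $\kappa_d(T)=1$ for $d\le2$, and $\kappa_d(T)<1$ for $d\ge3$, for every $T$.
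* For fixed $d\ge3$, $1-\kappa_d(T)\sim\Lambda_dT^{2/d}$ as $T\to0$, with $\Lambda_d$ given in (6).
* As $d\to\infty$, $\kappa_d(\infty)\sim2^{-d}d\log d$, while $\kappa_d(T)=2^{-d/2}e^{O(\sqrt d)}$ for fixed finite $T$.

In each case a bound for all densities is matched by examples.

Several ideas come from earlier work. Korry [10] studied the reverse inequality, in which a function dominates its ball averages, through superharmonicity. Our Lemma 3.1 uses the symmetrization method of Talenti [11] and Chiti [12]. Chen [13] applied rearrangement to functional inequalities of isodiametric type, which are related to Lemma 3.6.

## 2 Nearest Neighbor Classification

Let $\mu$ be the law of $X$, let $B(x,\varepsilon)$ be the closed ball, and let $A_\varepsilon f(x)$ be the average of $f$ over that ball. Put $\eta(x)=P(\theta=1\mid X=x)$, so that $R_\infty=2E[\eta(X)(1-\eta(X))]$. We will often use $H(x,\varepsilon)\ge\mu(B(x,\varepsilon))$.

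**Assumption 1.** $|\eta(x)-\eta(x')|\le\lambda\|x-x'\|$ for all $x,x'$.

**Assumption 2** (with parameters $\kappa>0$ and $0<T\le\infty$). For almost every $x$ and all $\varepsilon>0$,
$$H(x,\varepsilon)\ge\min\{\kappa V_d\varepsilon^df(x),\,T\}.\tag{2}$$

Let $\kappa_d(T)$ be the supremum of those $\kappa$ for which some density on $\mathbb R^d$ satisfies (2). It is nonincreasing in $T$, and letting $\varepsilon\to0$ shows that $\kappa_d(T)\le1$. Assumption 2 is preserved by translations and dilations of $X$.

The assumption has a direct meaning for the normalized volume $W_m=mV_df(X)d_m^d$. Since $P(d_m>\varepsilon\mid X=x)=e^{-mH(x,\varepsilon)}$, we have $P(W_m>w\mid X)\to e^{-w}$ almost surely, for every density. For any given $m$, (2) is equivalent to
$$P(W_m>t/\kappa\mid X)\le e^{-t}\quad\text{almost surely, for all finite } t\in(0,mT].\tag{3}$$
Thus $\kappa=1$, $T=\infty$ means that $W_m$ is conditionally stochastically dominated by its exponential limit.

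The next lemma is essentially the bound of [9]. It shows that truncation costs only an exponentially small term. Put
$$b_m=\Gamma(1+1/d)\,(V_dm)^{-1/d}\int f^{1-1/d}.$$

**Lemma 2.1.** Let $d\ge2$, $m\ge2$ and $E\|X\|<\infty$. Under Assumption 2,
$$Ed_m\le D_m:=\kappa^{-1/d}b_m+e^{-(m-1)T}Ed_1.\tag{4}$$
Under Assumption 1, $|R_m-R_\infty|\le\lambda Ed_m$.

**Proof.** Treating the cases $H<T$ and $H\ge T$ separately gives
$$e^{-mH}\le e^{-m\kappa V_d\varepsilon^df(x)}+e^{-(m-1)T}e^{-H}.$$
Integration with respect to $\mathrm d\varepsilon\,\mu(\mathrm dx)$ gives (4). The second statement follows from the identity $R_m-R_\infty=E[(1-2\eta(X))(\eta(X')-\eta(X))]$. ∎

Suppose that $d\ge2$ and $E\|X\|^r<\infty$ for some $r>d/(d-1)$. Then $\int f^{1-1/d}<\infty$ by Hölder's inequality, and [6, Theorem 2.3] gives
$$Ed_m/b_m\to1.\tag{5}$$

**Example 1:** For $d=1$ and $d=2$, the standard normal density satisfies Assumption 2 with $\kappa=1$ and $T=\infty$ (Appendix A). The unspecified constant in (1) for Examples 2 and 4 of [9] can therefore be taken to be $2$ and $\pi$, respectively. In the plane this gives $Ed_m\le\sqrt{2\pi/m}$, and by (5) the constant is best possible.

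**Example 2:** For $f(x)=e^{-x}$ on $(0,\infty)$ we have $H(x,\varepsilon)=x+\varepsilon$ when $\varepsilon>x$. Hence (1) forces $c\le1$. (The argument for $c=2$ in [9, Appendix A] applies only to $\varepsilon\le x$.)

For $f(x)=e^{-x_1-x_2}$ on the positive quadrant we have $H(x,\varepsilon)\le x_1+\varepsilon$. So (1) fails for every $c>0$, although it is used in [9, Example 3]. Assumption 2 does hold for this density, with $\kappa=1/(8\pi)$ and $T=1/4$ (Appendix B). This is one reason to allow finite $T$.

## 3 Bounds for the best constant

We first fix $d\ge3$ and put $q=1+2/d$. The Lane–Emden function $U$ is the radial solution of $-\Delta U=U^q$ with $U(0)=1$. As long as it is positive, it satisfies
$$-r^{d-1}U'(r)=\int_0^rs^{d-1}U(s)^q\,\mathrm ds.$$
It has a first zero $r_0$. Otherwise $-U'\ge rU^q/d$ would give $U=O(r^{-d})$, while $-U'\ge c_1r^{1-d}$ for $r\ge1$ would give $U\ge c_2r^{2-d}$. The displayed identity also shows that $U'(r_0)<0$. Extend $U$ by zero outside $B(0,r_0)$ and define
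$$M_d=\int_{\mathbb R^d}U,\qquad\Lambda_d=\frac{(M_d/V_d)^{2/d}}{2(d+2)}.\tag{6}$$

**Lemma 3.1.** Let $u\in L^1\cap L^\infty$ be nonnegative and not almost everywhere zero. If $-\Delta u\le u^q$ in the sense of distributions, then $\int u\ge M_d$.

The proof is in Appendix C.

**Lemma 3.2.** Let $d\ge3$ and $T_n\to0$. Suppose that the densities $f_n$ satisfy Assumption 2 with parameters $(\kappa_n,T_n)$, and that $(1-\kappa_n)T_n^{-2/d}\to\ell<\infty$. Then $\ell\ge\Lambda_d$.

**Proof.** Put $K=2(d+2)V_d^{2/d}\ell$. We construct a nonzero $g\ge0$ with $\int g\le1$ and $-\Delta g\le Kg^q$.

*Normalization.* Each $f_n$ is essentially bounded. Indeed, by absolute continuity there is an $\varepsilon$ with $\sup_xH(x,\varepsilon)<T_n$, and (2) at this radius bounds $f_n$. After a dilation and a translation, we may assume that $\|f_n\|_\infty=1$ and that $f_n>1/2$ on a subset of $B(0,1)$ of positive measure. Along a subsequence, $f_n\to g$ weak\* in $L^\infty$, where $0\le g\le1$ and $\int g\le1$.

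*A mean value inequality.* Fix $a>0$ and put
$$\varepsilon_n=\Big(\frac{T_n}{V_da}\Big)^{1/d},\qquad\delta_n=1-\kappa_n(1-T_n).$$
If $f_n(x)\le a$, then $t=\kappa_nV_d\varepsilon_n^df_n(x)\le T_n$. By (2), the ball $B(x,\varepsilon_n)$ then has probability at least $1-e^{-t}\ge t(1-T_n)$. Hence
$$A_{\varepsilon_n}f_n\ge(1-\delta_n)f_n\quad\text{a.e. on }\{f_n\le a\}.\tag{7}$$
Because $d\ge3$, we have $T_n=o(T_n^{2/d})$, and so
$$2(d+2)\,\delta_n/\varepsilon_n^2\to Ka^{2/d}.\tag{8}$$

*A continuous majorant.* Take $a=1$, so that (7) holds almost everywhere. Fix $s>0$ and iterate (7) $k_n=\lfloor2(d+2)s/\varepsilon_n^2\rfloor$ times:
$$f_n\le(1-\delta_n)^{-k_n}A_{\varepsilon_n}^{k_n}f_n.$$
The prefactor tends to $e^{Ks}$ by (8).

The kernel of $A_{\varepsilon_n}^{k_n}$ is the density of a sum of $k_n$ independent vectors, each uniform on $B(0,\varepsilon_n)$. By the local limit theorem for bounded densities [15, Theorem 19.1], it converges uniformly to the $N(0,2sI)$ density $p_s$. Moreover, $p_s*f_n\to p_s*g$ pointwise, and locally uniformly by equicontinuity. Therefore
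$$f_n\le G_s+o(1)\quad\text{a.e.},\qquad G_s:=e^{Ks}\,p_s*g,\tag{9}$$
where the $o(1)$ is uniform on compact sets. In particular $g\ne0$, by the normalization on $B(0,1)$.

*The limiting inequality.* Let $\Omega$ be a bounded open set and take any $a>\sup_\Omega G_s$. By (9), inequality (7) for this $a$ holds a.e. on $\Omega$ when $n$ is large. For $0\le\phi\in C_c^\infty(\Omega)$, the symmetry of $A_\varepsilon$ gives
$$\int f_n(\phi-A_{\varepsilon_n}\phi)\le\delta_n\int f_n\phi.$$
Since $2(d+2)\varepsilon^{-2}(A_\varepsilon\phi-\phi)\to\Delta\phi$ in $L^1$, it follows from (8) that $-\Delta g\le Ka^{2/d}g$ on $\Omega$.

As $G_s$ is continuous, partitions of unity subordinate to small balls give $-\Delta g\le KG_s^{2/d}g$ on $\mathbb R^d$. When $s\to0$, $G_s\to g$ boundedly and almost everywhere. Thus $-\Delta g\le Kg^q$.

For each $K'>K$, Lemma 3.1 applies to $u=(K')^{d/2}g$ and gives $(K')^{d/2}\ge M_d$. Hence $K\ge M_d^{2/d}$, which is the assertion. ∎

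**Example 3:** Fix $\delta>0$, and put $u=U+\delta U^2$, $N=\int u$ and $f=u/N$. We show that, for all small $T$, Assumption 2 holds with
$$\kappa=1-\frac{1+3\delta}{2(d+2)}\Big(\frac{NT}{V_d}\Big)^{2/d}.\tag{10}$$
For $\|x\|<r_0$,
$$\Delta u=-(1+2\delta U)U^q+2\delta\|\nabla U\|^2.$$
This has two consequences. First, $-\Delta f\le(1+2\delta)N^{2/d}f^q$ there. Second, since $U'(r_0)\neq0$, there is $h\in(0,r_0/2)$ such that $\Delta f\ge0$ for $r_0-2h<\|x\|<r_0$. The local sub-mean inequality is trivial where $f=0$, so $f$ is subharmonic on $\{\|x\|>r_0-2h\}$.

Only points with $\|x\|<r_0$ need to be checked in (2), and there are three cases.

* If $\varepsilon\ge h$, then $\mu(B(x,\varepsilon))$ is bounded below by a positive constant, which exceeds $T$ when $T$ is small.
* If $\varepsilon<h$ and $\|x\|\ge r_0-h$, subharmonicity gives $\mu(B(x,\varepsilon))\ge V_d\varepsilon^df(x)$.
* If $\|x\|\le r_0-h$, the monotonicity of $H$ in $\varepsilon$ lets us assume $\kappa V_d\varepsilon^df(x)\le T$. Here $f$ is $C^2$ and bounded below, so $\varepsilon\to0$ uniformly as $T\to0$. Taylor's formula gives, for small $T$,
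$$\frac{A_\varepsilon f(x)}{f(x)}\ge1-\frac{1+2\delta+o(1)}{2(d+2)}\Big(\frac{NT}{\kappa V_d}\Big)^{2/d}\ge\kappa.$$

**Theorem 3.3.** For every $T\in(0,\infty]$, $\kappa_d(T)=1$ if and only if $d\le2$. For $d\ge3$,
$$\kappa_d(T)=1-(\Lambda_d+o(1))\,T^{2/d}\qquad(T\to0).\tag{11}$$

**Proof.** Example 1 settles $d\le2$. Let $d\ge3$. In Example 3, $N\to M_d$ as $\delta\to0$, so (10) gives
$$\limsup_{T\to0}\,(1-\kappa_d(T))T^{-2/d}\le\Lambda_d.$$
Next choose $T_n\to0$ realizing the lower limit, and choose densities admitting $\kappa_n\ge\kappa_d(T_n)-T_n$. Lemma 3.2 shows that the lower limit is at least $\Lambda_d$. This proves (11). Hence $\kappa_d(T)<1$ for small $T$, and by monotonicity for all $T$. ∎

The theorem can be stated as a lower bound on nearest neighbor distances that involves no assumption on the density. Fix $0<\tau<\infty$. Let $Q_m(f)$ be the least factor $Q\le\infty$ with the following property: almost surely, for every $t\in(0,\tau]$, the conditional $(1-e^{-t})$-quantile of $W_m$ given $X$ is at most $Q$ times its limiting value $t$.

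**Corollary 3.4.** With the infimum taken over all densities, $\inf_fQ_m(f)=1$ for $d\le2$ and every $m$. For $d\ge3$,
$$\inf_fQ_m(f)=1+(\Lambda_d+o(1))(\tau/m)^{2/d}\qquad(m\to\infty).$$

**Proof.** By (3), the infimum is $1/\kappa_d(\tau/m)$. ∎

So for $d\ge3$ no density avoids an excess of order $m^{-2/d}$, even if it is irregular and depends on $m$.

We now let $d$ grow. Let $f^*$ be the symmetric decreasing rearrangement of $f$, and write $f^*(r)$ for its value at radius $r$. Let $Y$ have density $f^*$, and let $Z$ be independent of $Y$ and uniform on the unit ball.

**Lemma 3.5.** Under Assumption 2, for all $r,\varepsilon>0$,
$$-\log P(\|rZ-Y\|>\varepsilon)\ge\min\{\kappa V_d\varepsilon^df^*(r),\,T\}.$$

**Proof.** Call the right side $t$. By equimeasurability, $\{f\ge f^*(r)\}$ contains a set $S$ of volume $V_dr^d$. By (2), $\mu(B(x,\varepsilon))\ge1-e^{-t}$ for almost every $x\in S$.

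Riesz's inequality [16, Theorem 3.7] states that $\iint g_1(x)g_2(x-y)g_3(y)\,\mathrm dx\,\mathrm dy$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. Apply it to $1_S$, $1_{B(0,\varepsilon)}$ and $f$, and divide by $V_dr^d$. This gives $1-e^{-t}\le P(\|rZ-Y\|\le\varepsilon)$. ∎

**Lemma 3.6.** For $d\ge2$ and $0<\delta<1$,
$$\kappa_d(\infty)\le\frac{2^{1-d}}{(1-\delta)^{d+1}}\,\log\frac{2d}{\delta^{(d+5)/2}}.\tag{12}$$
For fixed $T<\infty$, $\kappa_d(T)\le2^{-d/2}e^{O(\sqrt d)}$ as $d\to\infty$.

**Proof.** Let $\omega$ be the cosine of the angle between $Z$ and $-Y$. Then $\|Y\|$, $\|Z\|$ and $\omega$ are independent, and $E\omega^2=1/d$. For $\rho>0$, integration in polar coordinates shows that
$$V_df^*(r)\le C(r\rho)^{-d/2}\ \text{ for all }r>0\quad\Longrightarrow\quad P(\|Y\|\le\rho)\le2C.\tag{13}$$

First let $T=\infty$, and choose $\rho$ with $P(\|Y\|>\rho)=\delta$. A cap of height $\delta$ in the unit ball contains a cone of height $\delta$ and base radius $\sqrt\delta$. Since $V_d\le2V_{d-1}$, this gives
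$$P(\omega>1-\delta)\ge\frac{\delta^{(d+1)/2}}{2d}.$$
Also $P(\|Z\|>1-\delta)\ge\delta$. So the three events $\|Y\|>\rho$, $\|Z\|>1-\delta$ and $\omega>1-\delta$ occur together with probability at least $\delta^{(d+5)/2}/(2d)$. When they do,
$$\|rZ-Y\|\ge r\|Z\|+\omega\|Y\|>(1-\delta)(r+\rho)\ge2(1-\delta)\sqrt{r\rho}.$$
Lemma 3.5 therefore gives
$$\kappa\,2^d(1-\delta)^d(r\rho)^{d/2}\,V_df^*(r)\le\log\big(2d\,\delta^{-(d+5)/2}\big).$$
As $P(\|Y\|\le\rho)=1-\delta$, (13) yields (12).

Now let $T<\infty$, put $p=1-e^{-T}$, and take $d>4/p$. Choose $\rho$ with $P(\|Y\|\le\rho)=p/4$. Each of the events $\|Y\|>\rho$, $\|Z\|^d>p/4$ and $|\omega|<2/\sqrt{pd}$ fails with probability at most $p/4$. Their intersection thus has probability greater than $e^{-T}$. Since $\|rZ-Y\|^2\ge2r\|Z\|\|Y\|(1-|\omega|)$, on this intersection
$$\|rZ-Y\|^d>\varepsilon^d:=(2r\rho)^{d/2}\,\frac{\sqrt p}{2}\Big(1-\frac2{\sqrt{pd}}\Big)^{d/2}=(2r\rho)^{d/2}e^{-O(\sqrt d)}.$$
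Lemma 3.5 forces $\kappa V_d\varepsilon^df^*(r)<T$. By (13), $\kappa p/4\le2T\,2^{-d/2}e^{O(\sqrt d)}$. ∎

**Example 4:** Let $f$ be uniform on the unit ball, let $T<\infty$, and put $\varepsilon_1^2=2+2e^{T/2}/\sqrt d$. For $\|x\|\le1$, Chebyshev's inequality gives
$$P(\|X-x\|>\varepsilon_1)\le P\big(|\langle X,x\rangle|>e^{T/2}/\sqrt d\big)\le e^{-T}.$$
So $H\ge T$ for $\varepsilon\ge\varepsilon_1$. For $\varepsilon<\varepsilon_1$, contraction towards $x$ maps the unit ball into itself, and hence $\mu(B(x,\varepsilon))\ge(1-e^{-T})(\varepsilon/\varepsilon_1)^d$. Thus Assumption 2 holds with
$$\kappa=(1-e^{-T})\,\varepsilon_1^{-d}=2^{-d/2}e^{-O(\sqrt d)}.$$

**Example 5:** Let $d\ge25$, $a=1-d^{-1/2}\ge4/5$ and $\rho=\rho(x)=\max\{\|x\|,a\}$. On the unit ball put
$$f(x)=N^{-1}(1+\rho(x))^{-d},$$
where $N$ is the normalizing constant, and put $f=0$ elsewhere. On the ball we have $|\log(V_df)|=O(\sqrt d)$. Moreover,
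$$\frac N{V_d}\ge\int_a^1\frac{d\,r^{d-1}}{(1+r)^d}\,\mathrm dr\ge(1+a)\Big[2^{-d}-\Big(\frac a{1+a}\Big)^d\Big]=(2-o(1))2^{-d}.\tag{14}$$
Write $s=\varepsilon/(1+\rho)$, so that $\varepsilon^df(x)=s^d/N$. We claim that, uniformly in $\|x\|\le1$ and $\varepsilon>0$,
$$H(x,\varepsilon)\ge\big(\tfrac12-o(1)\big)(d\log d)\,s^d.\tag{15}$$
If $s\ge1$, then $H=\infty$. So let $s<1$.

Suppose that $\varepsilon\le3/2$. The ball $B(x,3/2)$ contains half of the unit ball. Contracting towards $x$, we get
$$H\ge\mu(B(x,\varepsilon))\ge e^{-O(\sqrt d)}(2\varepsilon/3)^d\ge e^{-O(\sqrt d)}(6/5)^ds^d,$$
which implies (15).

Suppose that $\varepsilon>3/2$, and let $y$ be a point of the unit ball with $\|y-x\|>\varepsilon$. Then $x\ne0$, and we put $y_1=-\langle x,y\rangle/\|x\|$. From $\varepsilon^2<1+\|x\|^2+2\|x\|y_1$ we get $y_1>1/8$, and then
$$\varepsilon^2<(1+\rho)^2-2\rho(1-y_1).$$
This gives $1-y_1<5(1-s)$. So $y$ lies in the cap $\{y_1>h\}$, where $h=\max\{1/8,\,1-5(1-s)\}$. The cap is contained in a ball of radius $\sqrt{1-h^2}$, and therefore
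$$H\ge\frac d2\log\max\Big\{\frac{64}{63},\frac1{10(1-s)}\Big\}-O(\sqrt d).$$
If $1-s\ge(\log d)/d$, then $s^d\le1/d$, and the first entry of the maximum gives (15). Otherwise the second entry gives $H\ge(\frac12-o(1))d\log d$, and (15) follows again.

By (14) and (15), Assumption 2 holds with $T=\infty$ and $\kappa=(1-o(1))2^{-d}d\log d$.

**Theorem 3.7.** As $d\to\infty$,
$$\kappa_d(\infty)=(1+o(1))\,\frac{d\log d}{2^d},$$
and $\kappa_d(T)=2^{-d/2}e^{O(\sqrt d)}$ for each fixed $T<\infty$.

**Proof.** The upper bounds are Lemma 3.6, with $\delta=1/(d\log d)$ in (12). The lower bounds are Examples 5 and 4. ∎

**Corollary 3.8.** Let $d\ge2$ and fix $T$. Consider all pairs $(f,\kappa)$ that satisfy Assumption 2 and the moment condition of (5), which is automatic if $T=\infty$. The infimum over these pairs of
$$\lim_{m\to\infty}D_m/Ed_m$$
equals $1$ for $d=2$ and exceeds $1$ for every $d\ge3$. As $d\to\infty$, it tends to $2$ if $T=\infty$ and to $\sqrt2$ if $T<\infty$.

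**Proof.** If $T=\infty$, then (2) at one point with $f(x)>0$ shows that all moments are finite. By (4) and (5), the limit is $\kappa^{-1/d}\ge\kappa_d(T)^{-1/d}$. Now apply Theorems 3.3 and 3.7, and note that the densities of Examples 1, 4 and 5 have all moments. ∎

Under Assumption 1 we have $|R_m-R_\infty|\le\lambda Ed_m$. So the risk bound $\lambda D_m$ asymptotically exceeds $|R_m-R_\infty|$ by at least the same factors.

**Conclusion.** Condition (1) reaches its ideal constant exactly in dimensions one and two, where the standard normal distribution is extremal. In high dimension, the sample size that (1) certifies for a small expected distance is too large by a factor of at least $(1-o(1))2^d/(d\log d)$, whatever the density. Example 5 attains this factor. Restricting the condition to balls of probability about $T$ reduces the best relative loss to $(\Lambda_d+o(1))T^{2/d}$ as $T\to0$, but for $d\ge3$ never removes it. We have not found the exact value of $\kappa_d(T)$ for fixed $d\ge3$ and $T$. Nor do we claim that the step from distance to risk is sharp.

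## Appendix

**A. Proof for the normal distribution.**

Let $d=1$. The density of $|X-x|$ is $p(r)=2f(x)e^{-r^2/2}\cosh(xr)$. The function $(\log p)'=x\tanh(xr)-r$ is concave on $[0,\infty)$, vanishes at $0$ and tends to $-\infty$. Hence there is $r_1\ge0$ such that $p$ is nondecreasing on $[0,r_1]$ and log-concave on $[r_1,\infty)$.

The hazard rate $p(r)/\int_r^\infty p$ is nondecreasing on the first interval because $p$ is. It is nondecreasing on the second because its reciprocal is $\int_0^\infty p(r+s)/p(r)\,\mathrm ds$. Since $H$ is the integral of the hazard rate, $H(x,\varepsilon)\ge\varepsilon p(0)=2\varepsilon f(x)$.

For $d=2$, the claim follows from the known log-concavity of the noncentral chi-square density (see [14]). Here is a direct proof. Put $a=\|x\|^2/2$ and $t=\varepsilon^2/2$. The variable $\|X-x\|^2/2$ is a gamma variable with random shape $J+1$, where $J$ is Poisson with mean $a$. If a unit-rate Poisson process has at least $k$ arrivals by time $a$, then its first $k$ waiting times are all at most $a$. So $P(J\ge k)\le(1-e^{-a})^k$, and
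$$P(\|X-x\|>\varepsilon)=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}P(J\ge k)\le\exp(-te^{-a})=\exp(-\pi\varepsilon^2f(x)).$$

**B. Proof for the exponential distribution in the plane.**

Put $h=\varepsilon/\sqrt2$. The ball $B(x,\varepsilon)$ contains the product of the intervals $[(x_i-h)_+,(x_i-h)_++h]$, $i=1,2$. Hence
$$\mu(B(x,\varepsilon))\ge\tfrac14\min(h,1)^2\,e^{-(x_1-h)_+-(x_2-h)_+}.$$
If $h\ge\max(1,x_1,x_2)$, the right side is $1/4$. If $h\le1$, it is at least $h^2f(x)/4$. In the remaining case it is at least $e^hf(x)/4\ge h^2f(x)/4$. Thus $H\ge\min\{\varepsilon^2f(x)/8,\,1/4\}$.

**C. Proof of Lemma 3.1.**

Let $v$ be the decreasing rearrangement of $u$ on $(0,\infty)$. Put $F(s)=\int_0^sv^q$ and $\gamma=d^{-2}V_d^{-2/d}$. We first show, following [11], that $v$ is locally Lipschitz and
$$-v'(s)\le\gamma s^{q-3}F(s)\quad\text{a.e.}\tag{16}$$

Let $w=u*\varphi$, where $\varphi$ is a smooth, compactly supported probability density. Then $w$ is smooth, vanishes at infinity, and satisfies $-\Delta w\le u^q*\varphi$. The integral of $u^q*\varphi$ over any set of volume $s$ is at most $F(s)$.

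Let $\sigma(t)$ be the volume of $\{w>t\}$. By Sard's theorem, almost every $t\in(0,\max w)$ is a regular value. For such $t$, the isoperimetric and Cauchy–Schwarz inequalities, the coarea formula and the divergence theorem give
$$d^2V_d^{2/d}\sigma(t)^{2-2/d}\le\int_{\{w=t\}}\frac1{\|\nabla w\|}\int_{\{w=t\}}\|\nabla w\|\le-\sigma'(t)F(\sigma(t)).$$
That is, $1\le-\gamma\sigma'\sigma^{q-3}F(\sigma)$. Integration in $t$ shows that the decreasing rearrangement of $w$ drops by at most $\gamma\int_{s_1}^{s_2}s^{q-3}F(s)\,\mathrm ds$ between any $s_1<s_2$. As $\varphi$ concentrates at the origin, these rearrangements converge to $v$ in $L^1$. This proves (16). For $u=U$, the radial equation gives equality in (16) on $(0,V_dr_0^d)$.

Next we reduce (16) to a scalar comparison. Let $s_*\le\infty$ be the volume of $\{u>0\}$. For $0<s<s_*$ define
$$\beta=\big(s^{q-1}F(s)\big)^{1/q},\qquad z=sv(s)/\beta.$$
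Since $z^q=sv^q/F$ and $v$ is bounded and nonincreasing, we have $0<z\le1$, and $(\beta,z)\to(0,1)$ as $s\to0$. Differentiating and using (16), we obtain
$$\frac{s\beta'}\beta=\frac{q-1+z^q}q>0,\qquad sz'\ge\frac{z(1-z^q)}q-\gamma\beta^{q-1}.$$
So $z$ is a locally Lipschitz function of $\beta$ on an interval $(0,\beta_*)$, and
$$\beta\frac{\mathrm dz}{\mathrm d\beta}\ge\Phi(z,\beta):=\frac{z(1-z^q)-q\gamma\beta^{q-1}}{q-1+z^q}.\tag{17}$$
In these variables,
$$\int u=\int_0^{\beta_*}\psi(z)\,\mathrm d\beta,\qquad\psi(z)=\frac{qz}{q-1+z^q},\tag{18}$$
and $\psi$ is increasing on $[0,1]$. Let $z_0$, defined on $(0,\beta_0)$, be the corresponding function for $U$. It satisfies (17) with equality.

We claim that $z\ge z_0$ wherever both are defined. Suppose instead that $z_0>z$ at some $\beta_1$. Since $\Phi$ is Lipschitz in $z$, Gronwall's inequality excludes an earlier zero of $z_0-z$. So $z_0-z>0$ on $(0,\beta_1]$. But $\partial_z\Phi(1,0)=-1$, so for small $\beta$,
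$$\beta(z_0-z)'\le\Phi(z_0,\beta)-\Phi(z,\beta)\le0.$$
A positive nonincreasing function cannot tend to $0$ as $\beta\to0$. This proves the claim.

Finally, $\beta_*\ge\beta_0$. Otherwise $\beta_*$ is finite, so $s_*<\infty$, and $v(s_*)=0$ by continuity. Then $z\to0$ as $\beta\to\beta_*$, although $z\ge z_0$ and $z_0(\beta_*)>0$. Now (18) gives
$$\int u\ge\int_0^{\beta_0}\psi(z_0)\,\mathrm d\beta=M_d.\qquad∎$$
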